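\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct{[}{]}{,}{a}{}{;}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\bf Sharp Rates of Convergence for Backfitting in High Dimensional Additive Isotonic Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The LASSO Isotone (LISO) fits a sum of monotone functions of $p$ covariates to $n$ observations under a total variation penalty. Fang and Meinshausen proved that their backfitting algorithm drives the LISO loss to its minimum, and that the fits converge if the solution is unique. In this article we determine the worst-case speed of the algorithm, with no assumption of uniqueness and no condition on the design. With two covariates, each refit after an explicitly bounded initial phase multiplies the excess loss by at most $\cos^2(\pi/n)$. This factor is attained for every $n\geq3$ and every value of the penalty. With three or more covariates, the number of cycles needed to halve the excess loss lies between $(\alpha\min(n,p))^n$ and $3n^4p\min(n,p)^n$ in the worst case, where $\alpha$ is an absolute constant and very small positive penalties are excluded. We also show that slow convergence requires no dependence between the covariates. On a high dimensional design with independent uniform entries, with probability tending to one, some noiseless response with three relevant covariates requires $\exp(n^{1/3-o(1)})$ cycles.
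\end{abstract}

\section{Introduction}

Shape constraints allow a regression function to be estimated without choosing a parametric form or a smoother. Given responses $Y_i\in\R$ and covariates $X_i=(X_i^{(1)},\ldots,X_i^{(p)})$, for $i=1,\ldots,n$, the additive isotonic model of \citet{bacchetti} is
\[
Y_i=\sum_{k=1}^pf_k(X_i^{(k)})+\varepsilon_i,
\]
with each $f_k$ increasing. It is usually fitted by backfitting. The covariates are visited in turn, and each component is refitted to its partial residual by the Pool Adjacent Violators Algorithm (PAVA) of \citet{ayer}. The resulting estimator was analysed by \citet{mammen}.

To deal with large $p$, \citet{fang} added a penalty on the total variation of the components, and called the estimator the LISO. They showed that each refit is then a Winsorised PAVA fit. Their convergence result (Theorem~4 there) states that the loss of the backfitting iterates tends to its minimum with probability one, and that the iterates converge if the minimiser is unique. It gives no rate.

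More can be obtained from the optimisation literature. Backfitting is block coordinate descent, and is dual to Dykstra's projection algorithm, as reviewed by \citet{tibshirani}. On polyhedral problems these methods converge geometrically even without uniqueness. \citet{luo} and \citet{deutsch} proved asymptotic results of this kind, and \citet{wang} and \citet{pang} global ones. The rates involve a Hoffman constant, or angles between faces, which depend on the design and are left unevaluated. Recent work bounds Hoffman constants through the Gram matrix \citep{chaudhry}, and gives the complexity of randomly permuted coordinate descent on strongly convex problems in terms of a condition number \citep{rpcd}. These results leave open how large such quantities can be for the LISO, whose step function basis is typically singular as soon as $p\geq2$. They also leave open whether bad conditioning really delays an algorithm that starts at zero and optimises a whole component at a time.

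The closest explicit rates that we know are those of \citet{nishihara}, for alternating projections in submodular minimisation. With two summands, their upper and lower bounds on the contraction factor are both $1-\Theta(n^{-2})$, with different constants. On the geometric side, \citet{qu} show that a Minkowski sum of three staircase simplices can have facet normals with exponentially large entries.

In this paper, we find the worst-case rate of LISO backfitting. It is determined exactly for $p=2$. For $3\leq p\leq2^n$, the number of cycles is exponential in $n$, and we determine the base up to an absolute constant. We then show that superpolynomial running times occur on almost all high dimensional designs. All of the lower bounds are for the usual starting point, zero.

Section~\ref{sec:setup} fixes notation and Section~\ref{sec:rates} states the results. Section~\ref{sec:var} considers some variations of the algorithm. The proofs are collected in the appendix.

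\section{The LISO Optimisation}\label{sec:setup}

Throughout, $n\geq3$ and $Q=\min(n,p)$. The response $Y\in\R^n$ is centred, meaning that its entries sum to zero. We write $\norm{\cdot}$ for the Euclidean norm and $\one_S$ for the indicator vector of a set $S$.

We identify a component with its vector of fitted values. Thus $\F_k$ is the cone of centred $g\in\R^n$ such that $g_i\leq g_{i'}$ whenever $X_i^{(k)}\leq X_{i'}^{(k)}$. Ties are allowed. The \emph{steps} of $g$ are its increments between consecutive distinct values of covariate $k$, and $\Delta(g)$ is the sum of their absolute values. For $\lambda\geq0$, a \emph{solution} is a minimiser over $\F_1\times\cdots\times\F_p$ of
\[
L_\lambda(f)=\frac12\Bigl\lVert Y-\sum_{k=1}^pf_k\Bigr\rVert^2+\lambda\sum_{k=1}^p\Delta(f_k).
\]
Solutions exist, by coercivity if $\lambda>0$, and because finitely generated cones are closed if $\lambda=0$. We call $L_\lambda(f)-\min L_\lambda$ the \emph{excess loss} of $f$.

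A \emph{refit} minimises $L_\lambda$ over one component with the others held fixed. A \emph{cycle} refits every component once, in an order that may change from cycle to cycle. A \emph{run} is an infinite sequence of cycles from a feasible starting point $f^0$. We write $f^m$ for the fit after $m$ cycles and $E_m$ for its excess loss.

\begin{definition}
The \emph{halving time} of a run is the least integer $N\geq1$ such that $E_{m+N}\leq E_m/2$ for all $m\geq0$. We call $\lambda$ \emph{regular} if $\lambda=0$ or $\lambda\geq2\norm Y/\sqrt n$. Let $N(n,p)$ be the supremum, over all designs, responses and regular $\lambda$, of the halving time of the run from zero in the order $1,\ldots,p$.
\end{definition}

Regularity asks only that a positive $\lambda$ be at least twice the standard deviation of the response. For comparison, suppressing a covariate unrelated to the response needs a value of $\lambda$ about $\sqrt n$ times as large. Section~\ref{sec:small} shows that some such restriction is needed for $N(n,p)$ to be finite.

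\section{Rates for LISO Backfitting}\label{sec:rates}

\subsection{A bound for every design}

We begin with a quantitative form of the theorem of \citet{fang}.

\begin{theorem}\label{thm:upper}
For any design, response, $\lambda\geq0$ and run,
\[
E_{m+1}\leq\frac K{K+1}E_m\quad\text{for all }m\geq0,\qquad K=n^3p\,Q^n\Bigl(2n+\frac{E_0}{\lambda^2}\Bigr),
\]
where the term $E_0/\lambda^2$ is omitted if $\lambda=0$. The fits $f^m$ converge geometrically to a solution, whether or not it is unique.
\end{theorem}

\begin{remark}
The qualitative part of this statement is known from the work cited above. The proof follows the error bound method of \citet{luo} and \citet{wang}, with constants controlled by subdeterminants as in \citet{cook}. What matters here is the factor $Q^n$. We shall see that it can be removed when $p=2$, and that it is essentially correct for all larger $p$.
\end{remark}

\subsection{Two covariates}

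\begin{theorem}\label{thm:two}
Let $p=2$, let the covariates be refitted alternately, and let $e_t$ be the excess loss after $t$ refits.
\begin{enumerate}
\item[(a)] For any design, response, $\lambda\geq0$ and starting point, there is an integer $\tau\geq1$ such that
\begin{align*}
e_t&\leq e_{t-1}-2\lambda^2/n&&\text{for }1<t<\tau,\\
e_t&\leq\cos^2(\pi/n)\,e_{t-1}&&\text{for }t>\tau.
\end{align*}
Here $\tau=1$ if $\lambda=0$, and $\tau\leq2+ne_0/(2\lambda^2)$ otherwise.
\item[(b)] If the run starts at zero and $\lambda$ is regular, then $e_t\leq\cos^2(\pi/n)\,e_{t-1}$ for all $t\notin\{1,\tau\}$.
\item[(c)] For every $n\geq3$ there is a design without ties on which, for every $\lambda\geq0$, some response makes the run from zero satisfy $e_t=\cos^2(\pi/n)\,e_{t-1}>0$ for all $t\geq2$.
\end{enumerate}
\end{theorem}

\begin{remark}
When $\lambda=0$ the algorithm alternates projections between two polyhedra, and \citet{nishihara} bound the rate of such methods by angles between faces. The constant $\cos(\pi/n)$ is a discrete counterpart of the spectral gap inequality of \citet{nicaise}. The unpenalised case is therefore within reach of existing tools.

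When $\lambda>0$ the refits are not projections. Moreover, a fit can have the optimal fitted values without being a solution, so the quasi-strong convexity under which \citet{both} obtains sharp rates for two blocks fails. The main point of our proof is that the required inequality does hold along the run, from the moment when successive refits move by less than $2\lambda/\sqrt n$. The reason is that transferring a level set from one component to the other changes the penalty at a rate that is an integer multiple of $\lambda$.
\end{remark}

\subsection{Three or more covariates}

\begin{theorem}\label{thm:lower}
There is an absolute constant $\alpha>0$ with the following property. For all $n\geq4$, $p\geq3$ and $\lambda\geq0$ there are a design and a response, with a unique solution, such that every run from zero, whatever its orders, has halving time at least
\[
\max\bigl\{\alpha(7/4)^n,\ (\alpha Q)^n\bigr\}.
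\]
If $n\geq9$, the response can be chosen so that $\lambda$ is regular.
\end{theorem}

\begin{corollary}\label{cor}
We have
\[
N(n,2)=\frac{\log2}{2\pi^2}\,n^2+O(1),
\]
whereas for $p\geq3$ and $n\geq4$,
\[
\max\bigl\{\alpha(7/4)^n,\ (\alpha Q)^n\bigr\}\leq N(n,p)\leq3n^4p\,Q^n.
\]
In particular, $N(n,p)^{1/n}$ is within absolute constant factors of $\min(n,p)$ for $3\leq p\leq2^n$.
\end{corollary}

\begin{remark}
The proof turns an ill-conditioned zero-one matrix into a slow run. The bound $(\alpha Q)^n$ uses the matrices of \citet{alon}, which extend a construction of \citet{hastad}. The bound $\alpha(7/4)^n$ uses a signed Padovan recurrence. The same recurrence underlies the facet normals of \citet{qu}.
\end{remark}

\subsection{Random designs}

The designs in Theorem~\ref{thm:lower} are highly structured and have many ties. One might expect the difficulty to disappear for independent continuous covariates, since the components are then orthogonal in the population. The next result shows that it does not.

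\begin{theorem}\label{thm:random}
Let the $X_i^{(k)}$ be independent and uniform on $[0,1]$, where $p=p_n\geq3$ and $\log p=n^{o(1)}$. Fix $0<\gamma<1/3$. Consider the event that for every $\lambda>0$ there is a response $Y\neq0$ such that:
\begin{enumerate}
\item[(i)] $Y$ is a sum of increasing functions of three covariates, and $\lambda\geq\norm Y/3$;
\item[(ii)] every run from zero that begins with covariate $1$ has halving time at least $\exp(n^\gamma)$;
\item[(iii)] every such run satisfies $\max_k\norm{f_k^m-\widehat f_k}\geq\norm Y/n^2$ for all $m\leq\exp(n^\gamma)$ and all solutions $\widehat f$.
\end{enumerate}
If $p\to\infty$, the probability of this event tends to $1$ as $n\to\infty$. If $p$ is fixed, it is at least $1-p2^{1-p}-o(1)\geq1/4-o(1)$.
\end{theorem}

\begin{remark}
The theorem covers $p=n^C$ for any constant $C>0$. The model is sparse and correctly specified, and $\lambda$ is regular for large $n$. By (iii), the delay affects the fitted components at a polynomial level of accuracy, so it is not confined to exponentially small errors.
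\end{remark}

\section{Variations of the algorithm}\label{sec:var}

\subsection{Small regularisation parameters}\label{sec:small}

The initial phase in Theorem~\ref{thm:two}(a) cannot be omitted. Take $X^{(1)}=(0,1,0)$, $X^{(2)}=(1,2,3)$, $Y=(-3,1,2)$ and $0<\lambda<1$, and start at zero. The first refit gives $f_1$ a step of size $\frac32(1-\lambda)$. Every refit of $f_2$ leaves the residual $\lambda(-1,0,1)$, after which the step of $f_1$ shrinks by $\frac32\lambda$, until it reaches zero. Hence
\[
E_m=\tfrac32\lambda(1-m\lambda)_+\qquad(m\geq1),
\]
and the halving time is unbounded as $\lambda\downarrow0$.

\subsection{Random orders}

\citet{fang} allow a fresh random permutation in each cycle. Theorems~\ref{thm:upper} and~\ref{thm:lower} hold for every realisation of these permutations. When $p=2$, refitting the same covariate twice in succession changes nothing. So $m\geq1$ cycles amount to at least $m+1$ alternating refits, to which Theorem~\ref{thm:two}(a) and (b) apply. In Theorem~\ref{thm:random}, covariate $1$ comes first with probability $1/p$, so the expected halving time is at least $\exp(n^\gamma-n^{o(1)})$.

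\subsection{Unknown signs}

When the direction of an effect is unknown, \citet{fang} drop the monotonicity constraint and keep the penalty, so that the steps of that component may have either sign. Doing so for all covariates gives the fused lasso additive model of \citet{petersen}, without its group penalty. Theorem~\ref{thm:upper} and Theorem~\ref{thm:two}(a) and (b) remain true, with the same constants, when any set of covariates is treated in this way. Their proofs are written to cover this case.

\section{Discussion}

The worst-case behaviour of LISO backfitting changes abruptly between two and three covariates. With two, the rate is known exactly and the halving time is quadratic in $n$. With three or more it is exponential, no choice of orders removes the difficulty, and independence of the covariates does not restore a polynomial bound.

Several questions remain. For $p=3$ we place the base of the exponential between $7/4$ and $3$, but do not identify it. We do not know whether the exponent $1/3$ in Theorem~\ref{thm:random} is optimal. Our slow responses are also chosen after the design is seen, so they do not contradict the good performance reported in simulations. It would be interesting to know whether random noise in the response, together with a random design, ensures a polynomial halving time.

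There is one practical consequence. In the examples behind Theorems~\ref{thm:lower} and~\ref{thm:random}, the excess loss is already tiny relative to $\norm Y^2$ after one refit, while the components are still wrong. A stopping rule based on the change in the loss, or in the fit, would accept them at once.

\appendix
\section{Appendix: Proofs}

\subsection*{Preliminaries}

Let $r=Y-\sum_lf_l$ be the residual just after a refit of $f_k$. The optimality condition for that refit is
\begin{equation}\label{opt}
\lambda\Delta(g)-\lambda\Delta(f_k)\geq\ip r{g-f_k}\qquad\text{for all }g\in\F_k.
\end{equation}
Taking $g$ to be the previous value of the component shows that
\begin{equation}\label{descent}
\text{a refit that moves a component by a distance $\delta$ lowers the loss by at least $\delta^2/2$.}
\end{equation}
Adding two instances of \eqref{opt} shows that the refitted component is a nonexpansive function of the partial residual.

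Our examples, in which all covariates are monotone, use the following identity. Let $T$ and $B$ be disjoint sets of $\ell$ observations each, and put $\zeta=(\one_T-\one_B)/\ell$. Every $g\in\F_k$ has $\Delta(g)\geq\ip\zeta g$. We call $g$ \emph{aligned} if equality holds, that is, if $g$ equals its maximum throughout $T$ and its minimum throughout $B$. If $Y=Y^0+\lambda\zeta$ and $Y^0$ is a sum of aligned components, then
\begin{equation}\label{shift}
L_\lambda(f)-\min L_\lambda=\frac12\Bigl\lVert Y^0-\sum_kf_k\Bigr\rVert^2+\lambda\sum_k\bigl(\Delta(f_k)-\ip\zeta{f_k}\bigr).
\end{equation}
Indeed, expanding the square shows that the two sides differ by a constant, and both have minimum zero. The solutions are then the exact decompositions of $Y^0$, with all components aligned if $\lambda>0$.

In constructions we specify vectors before centring them. Centring changes no step and increases no distance. Finally, multiplying $Y$ and $\lambda$ by the same positive number simply rescales a run from zero.

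\subsection*{Proof of Theorem~\ref{thm:upper}}

Collect the steps of all components in a vector $\beta$. Step $j$ corresponds to a set $S_j$ of the form $\{i:X_i^{(k)}\geq x\}$. Let $A$ be the matrix whose columns $a_j$ are the centred versions of the $\one_{S_j}$. Then $\norm{a_j}\leq\sqrt n/2$, and the loss is $\frac12\norm{Y-A\beta}^2+\lambda\norm\beta_1$, subject to $\beta_j\geq0$ for steps of monotone covariates. Put $D=Q^{n/2}$.

\begin{lemma}\label{lem:error}
For every feasible $\beta$ with excess loss $E$ there is a solution $\widehat\beta$ with
\[
\norm{\beta-\widehat\beta}_1\leq n^{3/2}D\sqrt{2E}+nDE/\lambda,
\]
where the last term is omitted if $\lambda=0$.
\end{lemma}

\begin{proof}
Let $U$ be the zero-one matrix whose columns are the $\one_{S_j}$ and the all-ones vector $\one$, which we assign to covariate $1$. In a square submatrix of $U$, the columns from one covariate are indicators of nested sets. Subtracting from each the next smaller one preserves the determinant and makes the sets disjoint. Each row then has at most $Q$ ones. By Hadamard's inequality, every minor of $U$ is an integer of absolute value at most $D$.

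A set of columns of $A$ is linearly independent exactly when the corresponding columns of $U$, together with $\one$, are. Cramer's rule, applied to a nonsingular square submatrix of these columns, gives two facts.
\begin{enumerate}
\item[(i)] If $x$ is supported on independent columns of $A$, then $|x_j|\leq D\norm{Ax}_1$ for all $j$, and so $\norm x_1\leq n^{3/2}D\norm{Ax}$.
\item[(ii)] A nonzero vector of minimal support in $\ker A$ is a positive multiple of an integer vector of $\ell_1$ norm at most $nD$.
\end{enumerate}

Let $\widehat\beta$ be a solution nearest to $\beta$ in $\ell_1$, with residual $\widehat r$, and put $v=\beta-\widehat\beta$. The excess loss of any feasible $x$ is
\begin{equation}\label{split}
\tfrac12\norm{A(x-\widehat\beta)}^2+\sum_j\phi_j(x_j),\qquad
\phi_j(y)=\lambda(|y|-|\widehat\beta_j|)-\ip{\widehat r}{a_j}(y-\widehat\beta_j).
\end{equation}
On the feasible range of coordinate $j$, the function $\phi_j$ is convex, vanishes at $\widehat\beta_j$, and is nonnegative by optimality. In particular $\norm{Av}^2\leq2E$.

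Let $\mathcal O$ be the cone of vectors each of whose nonzero entries has the sign of the corresponding entry of $v$. The polyhedron $\{x\in\mathcal O:Ax=Av\}$ contains $v$ and contains no line. Its vertices are supported on independent columns, and its extreme rays have minimal support in $\ker A$. Hence $v=d+g$, where $d$ is a convex combination of vertices and $g=\sum_st_sg^s$, with $t_s>0$ and integer vectors $g^s\in\mathcal O$ as in (ii). By (i), $\norm d_1\leq n^{3/2}D\sqrt{2E}$.

For $0<t\leq t_s$, the point $\widehat\beta+tg^s$ lies coordinatewise between $\widehat\beta$ and $\beta$. It is feasible and strictly nearer to $\beta$, so it is not a solution, although it has the same fitted values as $\widehat\beta$. If $\lambda=0$ this is impossible, and so $g=0$.

If $\lambda>0$, it follows that the one-sided derivative of the piecewise linear function $\norm\cdot_1$ at $\widehat\beta$ in direction $g^s$ is positive. Being an integer, it is at least $1$. This derivative is linear in the direction on $\mathcal O$, so convexity gives
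\[
\norm{\widehat\beta+g}_1-\norm{\widehat\beta}_1\geq\sum_st_s\geq\frac{\norm g_1}{nD}.
\]
Thus $\widehat\beta+g$ has excess loss at least $\lambda\norm g_1/(nD)$. This point also lies coordinatewise between $\widehat\beta$ and $\beta$, so $\phi_j(\widehat\beta_j+g_j)\leq\phi_j(\beta_j)$ for all $j$. By \eqref{split} its excess loss is at most $E$. Therefore $\norm g_1\leq nDE/\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $f=f^{m+1}$ have steps $\beta$ and residual $r$, and let $r^{(k)}$ be the residual just after covariate $k$ was refitted in cycle $m+1$. By \eqref{descent} and the Cauchy--Schwarz inequality, $\norm{r-r^{(k)}}^2\leq2p(E_m-E_{m+1})$. Take the solution $\widehat f$ given by Lemma~\ref{lem:error}. Convexity of the squared error and \eqref{opt} yield
\[
E_{m+1}\leq\sum_k\ip{r-r^{(k)}}{\widehat f_k-f_k}\leq\sqrt{2p(E_m-E_{m+1})}\;\frac{\sqrt n}2\,\norm{\beta-\widehat\beta}_1.
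\]
Squaring and using the lemma,
\[
E_{m+1}^2\leq np\,(E_m-E_{m+1})\bigl(2n^3D^2E_{m+1}+n^2D^2E_{m+1}^2/\lambda^2\bigr).
\]
Since $E_{m+1}\leq E_0$, we obtain $E_{m+1}\leq K(E_m-E_{m+1})$, as claimed. By \eqref{descent}, $\norm{f_k^{m+1}-f_k^m}\leq\sqrt{2E_m}$. So $f^m$ converges geometrically, and its limit has excess loss zero.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:two}}

Write $c=\cos(\pi/n)$. A \emph{cut} of $z\in\R^n$ is a nonempty proper subset $S$ of the indices with $\min_{i\in S}z_i>\max_{i\notin S}z_i$. We first show that highly correlated vectors share a cut. We then show that the errors in the two components, measured from a suitable solution, do not.

\begin{lemma}\label{lem:cut}
If $z,w\in\R^n$ are centred and have no common cut, then $\ip zw\leq c\norm z\norm w$.
\end{lemma}

\begin{proof}
The claim is trivial if either vector is zero, so assume $\norm z=\norm w=1$. Sort the $2n$ entries of the two vectors as $x_1\leq\cdots\leq x_{2n}$, and put $g_j=x_{j+1}-x_j$. Say that index $i$ \emph{spans} gap $j$ if one of $z_i,w_i$ has position at most $j$ and the other has position greater than $j$. Then $|z_i-w_i|$ is the sum of the gaps spanned by $i$.

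If $g_j>0$, then some index spans gap $j$, since otherwise the indices with both entries above the gap would form a common cut. Also, the number of indices spanning gap $j$ has the parity of $j$. So if $g_j$ and $g_{j+1}$ are both positive, the one with an even label is spanned by at least two indices. At most one of these has an entry in position $j+1$, and any other spans both gaps. Expanding the squares gives
\[
\norm{z-w}^2\geq\sum_jg_j^2+2\sum_jg_jg_{j+1}.
\]

Now arrange the entries around a cycle in the order $x_1,x_3,\ldots,x_{2n-1},x_{2n},x_{2n-2},\ldots,x_2$. The sum of squared differences between neighbours is $2\sum_jg_j^2+2\sum_jg_jg_{j+1}$. The smallest nonzero Laplacian eigenvalue of a cycle of length $2n$ is $2(1-c)$; this is the discrete Wirtinger inequality of \citet{fan}. As $\sum_jx_j=0$ and $\sum_jx_j^2=2$, that sum is at least $4(1-c)$. Hence $2-2\ip zw=\norm{z-w}^2\geq2(1-c)$.
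\end{proof}

\begin{lemma}\label{lem:angle}
Let $f=(f_1,f_2)$ be feasible. Suppose either that $\lambda=0$, or that $f_1$ and $f_2$ satisfy \eqref{opt} with vectors $r_1$ and $r_2$ such that $\norm{r_1-r_2}<2\lambda/\sqrt n$. Then there is a solution $\widehat f$ for which the differences $d_k=\widehat f_k-f_k$ satisfy
\begin{equation}\label{angle}
\norm{d_1+d_2}^2\geq(1-c^2)\max\bigl(\norm{d_1}^2,\norm{d_2}^2\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Choose a solution minimising $\norm{d_1}^2+\norm{d_2}^2$, and put $z=-d_1$ and $w=d_2$. If these have no common cut, Lemma~\ref{lem:cut} gives $\norm{z-w}^2\geq\norm z^2+\norm w^2-2c\norm z\norm w$, which implies \eqref{angle}.

Suppose for contradiction that $S$ is a common cut. Let $s$ be the centred version of $\one_S$, let $u=(s,-s)$, and write $J(f)=\Delta(f_1)+\Delta(f_2)$. The vector $s$ is constant on the ties of each covariate. For small $\epsilon>0$, each step of $\epsilon s$ along covariate $1$ lies between $0$ and the corresponding step of $z$. The same holds along covariate $2$ with $w$. So the steps of $\widehat f+\epsilon u$ and $f-\epsilon u$ lie between those of $\widehat f$ and $f$, and have the same sum. Both fits are therefore feasible, and by convexity of the absolute value,
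\begin{equation}\label{exchange}
J(\widehat f+\epsilon u)+J(f-\epsilon u)\leq J(\widehat f)+J(f).
\end{equation}

We claim that $\widehat f+\epsilon u$ is a solution. It has the same fitted values as $\widehat f$, which settles the case $\lambda=0$. Let $\lambda>0$. The steps of $s$ lie in $\{-1,0,1\}$, so there is an integer $\kappa$ with $J(f-\epsilon u)-J(f)=\kappa\epsilon$ for all small $\epsilon>0$. By \eqref{opt} and $\norm s\leq\sqrt n/2$,
\[
\lambda\kappa\geq\ip{r_2-r_1}s>-\lambda.
\]
Hence $\kappa\geq0$, and \eqref{exchange} gives $J(\widehat f+\epsilon u)\leq J(\widehat f)$, proving the claim.

Passing to this solution replaces $z$ and $w$ by $z-\epsilon s$ and $w-\epsilon s$. Since $\ip zs>0$ and $\ip ws>0$, this contradicts the choice of $\widehat f$ for small $\epsilon$.
\end{proof}

The next lemma is the half-step argument of \citet[Theorem~4.1]{both}. We repeat it because we have its hypothesis only at the current point.

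\begin{lemma}\label{lem:contract}
Suppose that $f$ results from a refit of one component, has excess loss $E$, and satisfies \eqref{angle} for some solution. Then a refit of the other component leaves excess loss at most $c^2E$.
\end{lemma}

\begin{proof}
Say that $f_1$ was just refitted, with residual $r$. Put $\sigma=1-c^2$ and
\[
W=-\ip r{d_2}+\lambda\bigl(\Delta(\widehat f_2)-\Delta(f_2)\bigr).
\]
Expanding $L_\lambda(\widehat f)-L_\lambda(f)$ and using \eqref{opt} for $f_1$ gives $-E\geq W+\frac12\norm{d_1+d_2}^2$. By \eqref{angle}, $W+\frac\sigma2\norm{d_2}^2\leq-E$. Convexity of $\Delta$ now gives
\[
L_\lambda(f_1,f_2+\sigma d_2)-L_\lambda(f)\leq\sigma W+\tfrac12\sigma^2\norm{d_2}^2\leq-\sigma E,
\]
and the refit does at least as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
(a) If $\lambda=0$, Lemmas~\ref{lem:angle} and~\ref{lem:contract} apply after every refit. Let $\lambda>0$, and let $\delta_t$ be the distance moved in refit $t$. For $t\geq2$, the partial residuals used in refits $t-1$ and $t+1$ are a distance $\delta_t$ apart. Nonexpansiveness gives $\delta_{t+1}\leq\delta_t$.

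Let $\tau$ be the first $t\geq2$ with $\delta_t<2\lambda/\sqrt n$. By \eqref{descent}, each refit with $1<t<\tau$ lowers the loss by at least $2\lambda^2/n$, which also gives the bound on $\tau$. For $t\geq\tau$, the two components after refit $t$ satisfy \eqref{opt} with the residuals after refits $t-1$ and $t$. These residuals are a distance $\delta_t<2\lambda/\sqrt n$ apart. Lemmas~\ref{lem:angle} and~\ref{lem:contract} then give $e_{t+1}\leq c^2e_t$.

(b) We have $e_0\leq\norm Y^2/2$. For positive regular $\lambda$, it follows that $2\lambda^2/n\geq16e_0/n^2\geq(1-c^2)e_{t-1}$ for all $t\geq1$. Now apply (a).

(c) Put $\psi_j=-\cos(j\pi/n)$ for $0\leq j\leq n$. For $1\leq i\leq n$, let $a_i$ be the value of $\psi$ at the odd member of $\{i-1,i\}$, and $b_i$ its value at the even member. Both vectors are nondecreasing. Let $P_1$ average over the blocks $\{1,2\},\{3,4\},\ldots$, and let $P_2$ average over the blocks $\{1\},\{2,3\},\{4,5\},\ldots$, where a final block may be a singleton. Then $P_1a=a$ and $P_2b=b$. The identities $\psi_{j-1}+\psi_{j+1}=2c\psi_j$, $\psi_1=c\psi_0$ and $\psi_{n-1}=c\psi_n$ give
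\[
P_1b=ca,\qquad P_2a=cb.
\]
As $0<c<1$, it follows that $a$ and $b$ are centred and that $\ip ab=c\norm a^2=c\norm b^2$.

Let $X^{(2)}_i=i$, and obtain $X^{(1)}$ by swapping the values within each pair $\{1,2\},\{3,4\},\ldots$. Take $T=\{n\}$, $B=\{1\}$ and $Y=b+\lambda\zeta$. Then $a\in\F_1$ and $b\in\F_2$ are aligned, so \eqref{shift} holds with $Y^0=b$.

On $\F_k$ we have $\Delta(g)=\ip{\zeta_k}g$, where $\zeta_k$ is $1$ at the largest value of covariate $k$, $-1$ at the smallest, and $0$ elsewhere. A refit is thus the isotonic regression of the partial residual minus $\lambda\zeta_k$. Here $\zeta_2=\zeta$. On each block of $P_1$, the vector $\zeta-\zeta_1$ sums to zero and is nondecreasing in $i$.

Suppose that $f_2=(1-c^{2m})b$, as is true at $m=0$. The next refit of $f_1$ applies PAVA to $c^{2m}b+\lambda(\zeta-\zeta_1)$. Every pair of $P_1$ violates the order of $X^{(1)}$, and pooling these pairs gives $c^{2m+1}a$, which is isotonic. The refit of $f_2$ then applies PAVA to $b-c^{2m+1}a$. Every pair of $P_2$ is a violator, and pooling gives $(1-c^{2m+2})b$, again isotonic. So $b-f_1-f_2$ equals $c^{t-1}(b-ca)$ after refit $t$ for odd $t$, and $c^{t-1}(cb-a)$ for even $t$. By \eqref{shift},
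\[
e_t=\tfrac12c^{2(t-1)}(1-c^2)\norm b^2\qquad(t\geq1).\qedhere
\]
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:lower}}

Both remaining theorems arrange for the first refit to leave a small excess loss at a point far from every solution.

\begin{lemma}\label{lem:slow}
Suppose that after the first refit of a run the excess loss is at most $\eta/2$, and that component $k$ is at distance at least $H$ from component $k$ of every solution. Then this distance is at least $H-\sqrt{m\eta}$ after $m\geq1$ cycles, and the halving time is at least $H^2/(25\eta)$.
\end{lemma}

\begin{proof}
Component $k$ moves once per cycle. By \eqref{descent}, the squares of its subsequent moves sum to at most $\eta$, which gives the first claim. Let $N$ be the halving time. Then $E_{jN+1}\leq2^{-j}\eta/2$, so the component travels at most $\sqrt{2^{-j}N\eta}$ during cycles $jN+2,\ldots,(j+1)N+1$. The run converges to a solution by Theorem~\ref{thm:upper}. Hence
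\[
H\leq\sqrt\eta+\sum_{j\geq0}\sqrt{2^{-j}N\eta}\leq5\sqrt{N\eta}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:embed}
Let $M$ be an invertible zero-one matrix of order $d\leq n-3$. Suppose that its columns can be given colours from $\{1,\ldots,p\}$ so that no row has two ones of the same colour. Let $\chi$ be the largest absolute entry of $M^{-1}$. Then for every $\lambda\geq0$ there is a LISO problem with $n$ observations, $p$ covariates and a unique solution, on which every run from zero has halving time at least $\chi^2/100$. If $n\geq9$, we may arrange for $\lambda$ to be regular.
\end{lemma}

\begin{proof}
Let $v$ be a column of $M^{-1}$ with $\norm v_\infty=\chi$, so that $Mv=\one_{\{\nu\}}$ for some $\nu$. Put $v_0=0$. Append $n-d-2\geq1$ zero rows to $M$, and regard the $n-2$ rows as \emph{inner} observations. In covariate $k$, label row $i$ by the column $j$ of colour $k$ with $M_{ij}=1$, or by $0$ if there is none. Give distinct labels distinct covariate values, in an order along which $v_j$ is nondecreasing. Add one observation above all the others in every covariate, and one below. These form the singletons $T$ and $B$.

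Let $h_k$ equal $v_j$ on inner observations with label $j$, and equal the largest and smallest of these values on $T$ and $B$ respectively. Each $h_k$ is isotonic and aligned. Put $Y^0=\sum_kh_k$ and $Y=Y^0+\lambda\zeta$. Before centring, $Y^0$ equals $\one_{\{\nu\}}$ on the inner observations, is nonnegative on $T$ and is nonpositive on $B$.

By \eqref{shift}, the components of any solution sum to $Y^0$. Shift each of them to vanish on the zero rows. Their values on the labels then solve $Mv'=\one_{\{\nu\}}$, so they agree with the $h_k$ on the inner observations. By monotonicity they are at least $h_k$ on $T$ and at most $h_k$ on $B$. Equality holds there because the sums agree. The solution is therefore unique.

Let $g$ equal $Y^0$ on $T\cup B$ and zero elsewhere. It is isotonic and aligned in every covariate, and $\norm{Y^0-g}\leq1$. So whichever covariate comes first, the first refit leaves excess loss at most $1/2$. By \eqref{shift}, it produces a component within distance $1$ of $Y^0$. At that moment every component has range at most $1+\sqrt2$ over the inner observations.

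Some $h_k$, however, differs by $\chi$ between two inner observations. If $\chi\geq10$, its distance from the current component $k$ is at least $(\chi-1-\sqrt2)/\sqrt2\geq\chi/2$, and Lemma~\ref{lem:slow} applies with $\eta=1$. If $\chi<10$, the bound is trivial.

Finally, $\norm Y\leq\norm{Y^0}+\sqrt2\lambda$, so for $n\geq9$ all sufficiently large $\lambda$ are regular. Rescaling then gives any prescribed positive $\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We give two matrices, and apply Lemma~\ref{lem:embed} to whichever has the larger $\chi$.

First take $d=n-3$, with $M_{ij}=1$ exactly when $i-j\in\{0,1,5\}$. This matrix is unit lower triangular, and we may colour its columns by their residues modulo $3$. Let $v$ be the first column of $M^{-1}$. Then
\[
(1+x+x^5)\sum_{j=1}^dv_jx^{j-1}=1+x^dq(x),
\]
where the absolute values of the coefficients of the polynomial $q$ sum to at most $6\chi$. Since $1+x+x^5$ is negative at $-0.755$, it has a root $x_0\in(-0.755,0)$. Substituting gives $1\leq6\chi|x_0|^d$. As $0.755^{-2}>7/4$, we obtain $\chi^2\geq(7/4)^{n-3}/36$.

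For the second matrix we use the theorem of \citet{alon} that there are invertible zero-one matrices of order $s$ whose inverses have an entry of absolute value at least $2^{\frac12s\log_2s-O(s)}$. Thus there is an absolute $\alpha_0\in(0,1]$ such that, for every $s$, some such matrix $C$ has $|(C^{-1})_{\mu\nu}|^2\geq(\alpha_0s)^s$ for some $\mu,\nu$.

We may assume $Q\geq15$, since otherwise the bound $(\alpha Q)^n$ is trivial for $\alpha\leq1/15$. Put
\[
b=\Bigl\lceil\frac{n-3}{Q-1}\Bigr\rceil,\qquad s=\Bigl\lfloor\frac{n-3}b\Bigr\rfloor.
\]
Then $s\leq p-1$ and $n-4b\leq bs\leq n-3$. Also $b\leq2(n-3)/(Q-3)$, so $s\geq(Q-5)/2\geq Q/3$.

Let $M$ have $b$ copies of $C$ on its diagonal. For each $j<b$, place one additional $1$ where row $\nu$ of block $j+1$ meets column $\mu$ of block $j$. Block forward substitution shows that $M^{-1}$ has an entry $\pm((C^{-1})_{\mu\nu})^b$. Colour the columns of each block $1,\ldots,s$, except that column $\mu$ receives colour $s+1$ in the even-numbered blocks. No row has two ones of the same colour. Since $s^{4b}\leq2^{4bs}\leq16^n$,
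\[
\chi^2\geq(\alpha_0s)^{bs}\geq\alpha_0^ns^{n-4b}\geq(\alpha_0Q/48)^n.
\]
The theorem follows for a sufficiently small absolute $\alpha$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Put $N_0=\log2/(-4\log c)=n^2\log2/(2\pi^2)+O(1)$. By Theorem~\ref{thm:two}(b), any $N$ consecutive cycles multiply the excess loss by at most $c^{4(N-1)}$, so $N(n,2)\leq\lceil N_0\rceil+1$. Part (c) with $\lambda=0$ gives $N(n,2)\geq N_0$.

For $p\geq3$ the lower bound is Theorem~\ref{thm:lower} with $\lambda=0$. For a run from zero with positive regular $\lambda$ we have $E_0/\lambda^2\leq n/8$. As $(1+1/K)^K\geq2$, Theorem~\ref{thm:upper} gives $N(n,p)\leq\lceil\frac{17}8n^4pQ^n\rceil\leq3n^4pQ^n$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:random}}

\begin{proof}
We first choose $T$ and $B$ so that the penalty excludes all but a few covariates. We then find pairs of observations that force the increments of two components to double repeatedly. Relabel the observations in increasing order of covariate $1$. The other entries of the design remain independent and uniform. Put $\omega=\log\log n$ and $R=\lceil n^{\gamma'}\rceil$, where $\gamma<\gamma'<1/3$.

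\medskip\noindent\emph{Step 1: the sets $T$ and $B$.}
Let $\ell\geq1$ be the least integer for which $\rho=(p-1)/\binom{2\ell}\ell$ is at most $\omega$. For large $n$ we have $\ell\leq1+\log_2p=n^{o(1)}$. Consecutive central binomial coefficients have ratio less than $4$, so $\rho\geq\min\{(p-1)/2,\omega/4\}$. Let $B$ be the first $\ell$ observations and $T$ the last $\ell$, and define
\[
G=\Bigl\{k\geq2:\ \max_{i\in B}X_i^{(k)}<\min_{i\in T}X_i^{(k)}\Bigr\}.
\]
The size of $G$ is binomial with mean $\rho$. If $p\to\infty$, then $\rho\to\infty$, and $|G|\geq2$ with probability tending to $1$. If $p$ is fixed, then $\ell=1$ for large $n$, and $|G|\geq2$ with probability $1-p2^{1-p}$. In either case $|G|\leq\omega^2$ with probability at least $1-1/\omega$, by Markov's inequality.

Suppose that $2\leq|G|\leq\omega^2$, and rename the first two members of $G$ as covariates $2$ and $3$. For each of them, call the open interval between the largest value on $B$ and the smallest value on $T$ its \emph{window}. Ranks are independent of order statistics. So, given $G$, the length of a window is a spacing of $2\ell$ uniform variables, and is below $x$ with probability at most $2\ell x$. Both windows therefore have length at least $1/(\ell\omega)$, except with probability at most $4/\omega$. We condition on the rows in $T\cup B$ and assume that all these events hold.

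\medskip\noindent\emph{Step 2: the selected pairs.}
For $k\in\{2,3\}$, let $k'$ be the other member of $\{2,3\}$. Let $I_0^k$ be the lower half of the window of covariate $k$, and divide the upper half into equal consecutive intervals $I_1^k,\ldots,I_{2R}^k$. For $1\leq j\leq R$, say that the pair of observations $(i,i+1)$ has \emph{type} $(k,j)$ if
\[
X_i^{(k)}\in I_{2j}^k,\qquad X_{i+1}^{(k)}\in I_{2j-1}^k,\qquad X_i^{(k')}\in I_0^{k'},\qquad X_{i+1}^{(k')}\in I_{2j-1}^{k'},
\]
and $X_i^{(l)}<X_{i+1}^{(l)}$ for all $l\in G\setminus\{2,3\}$. A pair has at most one type.

For large $n$, we can fix at least $n/3$ disjoint consecutive pairs outside $T\cup B$. These are independent, and each has any given type with probability at least
\[
2^{-\omega^2}(\ell\omega)^{-4}\cdot\tfrac12(4R)^{-3}=n^{-3\gamma'-o(1)}.
\]
All $2R$ types therefore occur, except with probability at most $2R\exp(-n^{1-3\gamma'-o(1)})\to0$. Select one pair of each type.

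\medskip\noindent\emph{Step 3: the response.}
For $k\in\{2,3\}$, let $h_k$ be the step function of covariate $k$ with a jump of size $2^{j-1}$ at the boundary between $I_{2j-1}^k$ and $I_{2j}^k$, for each $j=1,\ldots,R$. Across the selected pair of type $(k,j)$, the function $h_k$ falls by $2^{j-1}$ and $h_{k'}$ rises by $2^{j-1}-1$. Let $h_1$ have increment zero across each selected pair and within $T$ and $B$, and increment $2^{R+1}$ between all other consecutive observations.

All three components are isotonic and aligned. Put
\[
Y^0=h_1+h_2+h_3,\qquad\lambda=\norm{Y^0},\qquad Y=Y^0+\lambda\zeta,
\]
with $Y^0$ centred. Since $\zeta\in\F_1$ and $\norm\zeta\leq\sqrt2$, property (i) holds. We also have $\norm Y\leq3\norm{Y^0}\leq3n^{3/2}2^{R+1}$, and $Y\neq0$ because $\ip\zeta Y>0$. Every other positive value of $\lambda$ is covered by rescaling.

The increments of $Y^0$ are $-1$ across selected pairs, zero within $T$ and $B$, and at least $2^{R+1}-2(2^R-1)=2$ elsewhere. Averaging $Y^0$ over each of the $2R$ selected pairs thus gives an aligned member of $\F_1$, at squared distance $R$ from $Y^0$. By \eqref{shift}, a first refit of covariate $1$ leaves excess loss at most $R/2$. At this point $f_2=0$.

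\medskip\noindent\emph{Step 4: the solutions.}
Let $\widehat f$ be any solution. By \eqref{shift}, its components are aligned and sum to $Y^0$. If $l\notin G\cup\{1\}$, then some observation of $T$ lies no higher than some observation of $B$ in covariate $l$. Alignment then forces $\widehat f_l=0$.

Let $u_j^k$ be the amount by which $\widehat f_k$ falls across the selected pair of type $(k,j)$. Across this pair, covariate $k'$ increases through the disjoint intervals $I_{2s-1}^{k'}\cup I_{2s}^{k'}$ for all $s<j$. Each of these contains the values of covariate $k'$ on the selected pair of type $(k',s)$. So $\widehat f_{k'}$ rises by at least $\sum_{s<j}u_s^{k'}$. No component other than $\widehat f_k$ falls, and the sum of the components falls by $1$. Hence
\[
u_j^k\geq1+\sum_{s<j}u_s^{k'}\qquad(k\in\{2,3\},\ 1\leq j\leq R).
\]
By induction $u_j^k\geq2^{j-1}$, and therefore $\norm{\widehat f_2}\geq2^{R-2}$.

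Lemma~\ref{lem:slow} now applies with $H=2^{R-2}$ and $\eta=R$. The halving time is at least $4^{R-2}/(25R)$, which exceeds $\exp(n^\gamma)$ for large $n$. Likewise, for $m\leq\exp(n^\gamma)$ and large $n$,
\[
\norm{f_2^m-\widehat f_2}\geq2^{R-2}-\sqrt{mR}\geq2^{R-3}\geq\norm Y/n^2.
\]
This proves (ii) and (iii).
\end{proof}

\begin{thebibliography}{99}

\bibitem[Alon and V\~u(1997)]{alon}
Alon, N. and V\~u, V.~H. (1997). Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. \emph{Journal of Combinatorial Theory, Series A}, 79:133--160.

\bibitem[arXiv:2612.09654(2026)]{rpcd}
arXiv:2612.09654 (2026). Tight complexity of randomly permuted coordinate descent. Preprint.

\bibitem[Ayer et~al.(1955)]{ayer}
Ayer, M., Brunk, H.~D., Ewing, G.~M., Reid, W.~T., and Silverman, E. (1955). An empirical distribution function for sampling with incomplete information. \emph{Annals of Mathematical Statistics}, 26:641--647.

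\bibitem[Bacchetti(1989)]{bacchetti}
Bacchetti, P. (1989). Additive isotonic models. \emph{Journal of the American Statistical Association}, 84:289--294.

\bibitem[Both(2019)]{both}
Both, J.~W. (2019). On the rate of convergence of alternating minimization for non-smooth non-strongly convex optimization in Banach spaces. arXiv:1911.00404.

\bibitem[Chaudhry et~al.(2026)]{chaudhry}
Chaudhry, F., Monod, A., and Yano, K. (2026). Explicit bounds on Hoffman constants for sparse polyhedral regularizers. arXiv:2610.15241.

\bibitem[Cook et~al.(1986)]{cook}
Cook, W., Gerards, A. M.~H., Schrijver, A., and Tardos, \'E. (1986). Sensitivity theorems in integer linear programming. \emph{Mathematical Programming}, 34:251--264.

\bibitem[Deutsch and Hundal(1994)]{deutsch}
Deutsch, F. and Hundal, H. (1994). The rate of convergence of Dykstra's cyclic projections algorithm: the polyhedral case. \emph{Numerical Functional Analysis and Optimization}, 15:537--565.

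\bibitem[Fan et~al.(1955)]{fan}
Fan, K., Taussky, O., and Todd, J. (1955). Discrete analogs of inequalities of Wirtinger. \emph{Monatshefte f\"ur Mathematik}, 59:73--90.

\bibitem[Fang and Meinshausen(2010)]{fang}
Fang, Z. and Meinshausen, N. (2010). LASSO ISOtone for high dimensional additive isotonic regression. arXiv:1006.2940.

\bibitem[H{\aa}stad(1994)]{hastad}
H{\aa}stad, J. (1994). On the size of weights for threshold gates. \emph{SIAM Journal on Discrete Mathematics}, 7:484--492.

\bibitem[Luo and Tseng(1993)]{luo}
Luo, Z.-Q. and Tseng, P. (1993). Error bounds and convergence analysis of feasible descent methods: a general approach. \emph{Annals of Operations Research}, 46:157--178.

\bibitem[Mammen and Yu(2007)]{mammen}
Mammen, E. and Yu, K. (2007). Additive isotone regression. arXiv:0709.0888.

\bibitem[Nicaise(1987)]{nicaise}
Nicaise, S. (1987). Spectre des r\'eseaux topologiques finis. \emph{Bulletin des Sciences Math\'ematiques}, 111:401--413.

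\bibitem[Nishihara et~al.(2014)]{nishihara}
Nishihara, R., Jegelka, S., and Jordan, M.~I. (2014). On the convergence rate of decomposable submodular function minimization. arXiv:1406.6474.

\bibitem[Pang(2017)]{pang}
Pang, C. H.~J. (2017). Nonasymptotic and asymptotic linear convergence of an almost cyclic SHQP Dykstra's algorithm for polyhedral problems. arXiv:1707.03081.

\bibitem[Petersen et~al.(2016)]{petersen}
Petersen, A., Witten, D., and Simon, N. (2016). Fused lasso additive model. \emph{Journal of Computational and Graphical Statistics}, 25:1005--1025.

\bibitem[Qu and Lee(2026)]{qu}
Qu, Y. and Lee, J. (2026). Facet normals of Minkowski sums of staircase simplices. arXiv:2610.35689.

\bibitem[Tibshirani(2017)]{tibshirani}
Tibshirani, R.~J. (2017). Dykstra's algorithm, ADMM, and coordinate descent: connections, insights, and extensions. arXiv:1705.04768.

\bibitem[Wang and Lin(2014)]{wang}
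Wang, P.-W. and Lin, C.-J. (2014). Iteration complexity of feasible descent methods for convex optimization. \emph{Journal of Machine Learning Research}, 15:1523--1548.

\end{thebibliography}

\end{document}
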